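\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\C}{\mathbb C}

\title{\bf Identifiability of Hidden Semi-Markov Models with\\
Arbitrary and Possibly Equal Emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent regimes may differ in the observations they produce or only in their
persistence. Suherlan, Porcu and Maruotti (2026) identify a hidden semi-Markov
model when the number of states is known, the emissions are distinct members of a
parametric family, and each sequence begins at a regime change. We remove these
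requirements for shifted Poisson and negative-binomial sojourns. The emissions may
be arbitrary probability laws, and any number of them may coincide, provided that
they are not all equal. For an irreducible chain satisfying explicit nondegeneracy
conditions, a finite and possibly left-censored window determines the minimal
number of states, the emissions and the sojourn laws. It determines the whole model
if and only if detailed balance holds inside certain groups of states with a common
emission. In particular, almost every choice of the dynamics is identifiable for all
nonconstant assignments of emissions, in contrast with hidden Markov models. For
distinct parametric emissions and arbitrary sojourn families, we also determine
exactly what a window of given length identifies. This settles the left-censored
case and allows contaminated-Gaussian states with equal means.
\end{abstract}

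\noindent{\it Keywords:} Aliased states; Detailed balance; Left censoring;
Nonparametric identification; Principal minors.

\section{Introduction}

Many sequences of curves or measurements pass through persistent regimes. Two
regimes can differ in their typical observation, but they can also look alike and
differ in how long they last and in what follows them. A brief pollution episode and
a seasonal spell, for example, may have the same daily profile. Hidden semi-Markov
models (HSMMs) express both kinds of difference, because each state has its own
emission law and its own sojourn law (Gu\'edon, 2003; Yu, 2010). They have recently
been developed for functional observations (Hoover et al., 2026; Suherlan et al.,
2026). Interpreting their states requires knowing that the observed law determines
them.

The closest earlier result is Proposition~1 of Suherlan et al.\ (2026). It
identifies an HSMM with a known number of states, positive initial probabilities and
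pairwise distinct Gaussian, multivariate-$t$ or contaminated-Gaussian emissions,
observed from the beginning of a sojourn. In the contaminated case the state means
must also differ. The proof recovers the emissions from the mixture law of the first
observation, so it depends on both their parametric form and their distinctness.
The authors leave open left-censored windows and weaker conditions for contaminated
emissions.

For hidden Markov models (HMMs), temporal dependence can replace the parametric
form. When the transition matrix has full rank, linearly independent emissions are
identifiable (Allman et al., 2009; Gassiat et al., 2016), and for ergodic chains so
are pairwise distinct ones (Alexandrovich et al., 2016). These results do not pass to
HSMMs through the usual enlargement of the state space (Langrock and Zucchini, 2011),
which creates many states with the same emission.

States with the same emission are called \emph{aliased}, and they are a classical
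obstacle to identification (Blackwell and Koopmans, 1957; Ito et al., 1992; Larget,
1998). Weiss and Nadler (2015) characterize identifiability for parametric HMMs with
exactly two aliased states. They find that every such model with a positive
transition matrix has infinitely many equivalent parameterizations.

We show that Poisson and negative-binomial durations reverse this conclusion. Our
principal result allows arbitrary emission laws on any measurable space, with
arbitrary linear relations and any number of aliased states. It needs no rank
condition and no positivity of the initial distribution, and it covers left-censored
windows. Under explicit nondegeneracy conditions it gives a necessary and sufficient
criterion: the only obstruction is a group of aliased states that can be traversed
backwards without changing the data. A second, more elementary result treats short
windows and arbitrary sojourn families, and contains the proposition of Suherlan et
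al.\ (2026).

The main proof evaluates the observed law on a matrix-valued test function, a
standard device for noncommutative series. The analytic structure of the resulting
generating function separates the sojourn laws, in the spirit of the transform method
of Teicher (1963). What remains is an equality between the principal minors of two
matrices. We resolve it with a theorem of Chatterjee et al.\ (2025), which builds on
Hartfiel and Loewy (1984), Loewy (1986) and Al Ahmadieh (2023). Principal minors and
time reversal also appear in the study of occupation laws of Markov chains by
Pemmasani (2026). Section~\ref{sec:model} describes the model,
Section~\ref{sec:id} states and interprets the results, and
Section~\ref{sec:conclusion} lists what remains open. The proofs are in the
appendices.

\section{Hidden semi-Markov models with unrestricted emissions}\label{sec:model}

\subsection{Latent dynamics and observation conventions}

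A model $\Theta=(K,\rho,P,\{\varphi_k\},\{F_k\})$ has $K\ge2$ states. The latent
sequence $S_1,S_2,\ldots$ consists of segments whose states form a Markov chain with
initial law $\rho$ and transition matrix $P=(p_{hk})$, where $p_{kk}=0$. Given this
chain, the segment lengths are independent, with mass function $\varphi_k$ on
$\{1,2,\ldots\}$ in state $k$. Given the latent sequence, the observations
$X_1,X_2,\ldots$ are independent, and $X_\ell$ has law $F_{S_\ell}$ on a measurable
space $\mathcal X$. This may be a space of curves, with no basis expansion.

Write $\bar\varphi_k(v)=\sum_{u\ge v}\varphi_k(u)$, and let $E_k$ be the mean
duration. Under a \emph{boundary start} the first segment has the law $\varphi_k$,
like all others. Under a \emph{left-censored start} the means are finite and the
first segment has the residual law $\varphi_k^0(v)=\bar\varphi_k(v)/E_k$. Both
conventions are those of Suherlan et al.\ (2026), and $\rho$ is arbitrary in each.

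The shifted Poisson and shifted negative-binomial (NB) families have the generating
functions
\[
g_k(z)=ze^{\lambda_k(z-1)}
\qquad\text{and}\qquad
g_k(z)=z\Bigl(\frac{1-q_k}{1-q_kz}\Bigr)^{r_k},
\]
with $\lambda_k>0$, $r_k>0$ and $0<q_k<1$. An NB law with mean duration $1+m_k$ and
size $r_k$ has $q_k=m_k/(r_k+m_k)$.

A state can always be split into two copies, so only the smallest number of states
can be identified. An \emph{$L$-equivalent} of $\Theta$ is a model
$\tilde\Theta$ with $\tilde K\le K$ states, the same sojourn family and starting
convention, and the same law of $(X_1,\ldots,X_L)$. Nothing else is required of it.
We call $\Theta$ \emph{identifiable from $L$ observations} if all its
$L$-equivalents are relabelings of $\Theta$.

\subsection{Bottlenecks of aliased states}\label{sec:bottleneck}

Let $P$ be irreducible, with invariant law $\pi$, and write $P[Y,Y']$ for the
submatrix with rows $Y$ and columns $Y'$. A proper subset $Y$ of the states, with
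$|Y|\ge2$, is a \emph{bottleneck} if the following three conditions hold.
\begin{enumerate}
\item[(a)] All states in $Y$ have the same emission.
\item[(b)] Both $P[Y^c,Y]$ and $P[Y,Y^c]$ have rank one. The rows of $P[Y^c,Y]$ are
then multiples of one probability vector $\alpha$, the entrance law of $Y$.
\item[(c)] The vector $(\rho_k)_{k\in Y}$ is a multiple, possibly zero, of $\alpha$
under a boundary start, and of $(\pi_kE_k)_{k\in Y}$ under a left-censored start.
\end{enumerate}
A bottleneck is \emph{balanced} if $\pi_hp_{hk}=\pi_kp_{kh}$ for all $h,k\in Y$.

For a set satisfying (b) we write
\begin{equation}\label{eq:nu}
P_Y=P[Y,Y],\qquad \delta=(I-P_Y)\mathbf 1,\qquad
\nu^\top=\alpha^\top(I-P_Y)^{-1}.
\end{equation}
The columns of $P[Y,Y^c]$ are multiples of the exit vector $\delta$. By invariance
of $\pi$, the vector $\nu$ is a positive multiple of $(\pi_k)_{k\in Y}$.

\section{Identifiability of the HSMM}\label{sec:id}

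\subsection{Assumptions and principal result}

\begin{assumption}\label{ass}
Condition \textup{(B1)} holds, together with \textup{(B2)} or \textup{(B3)}.
\begin{enumerate}
\item[\textup{(B1)}] $P$ is irreducible, and $F_1,\ldots,F_K$ are not all equal.
\item[\textup{(B2)}] The sojourns are NB, $2r_k\notin\mathbb Z$ for every $k$, and
aliased states have different values of $q_k$.
\item[\textup{(B3)}] The sojourns are Poisson, and the measures
$\lambda_1F_1,\ldots,\lambda_KF_K$ are linearly independent over $\mathbb Q$. For
every $k$ there are states $h,h'$, neither aliased with $k$, such that
$p_{hk}p_{kh'}>0$.
\end{enumerate}
\end{assumption}

Taking total masses shows that the independence in (B3) holds for all emissions as
soon as the numbers $\lambda_k$ are linearly independent over $\mathbb Q$.

\begin{theorem}[Identifiability with arbitrary emissions]\label{thm}
Let $\Theta$ satisfy Assumption~\ref{ass}, under either starting convention, and let
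$L\ge L_K=K\,2^{12K+2}$.
\begin{enumerate}
\item[\textup{(i)}] Every $L$-equivalent of $\Theta$ has exactly $K$ states and,
after relabeling, satisfies $\tilde F_k=F_k$ and $\tilde\varphi_k=\varphi_k$ for all
$k$.
\item[\textup{(ii)}] $\Theta$ has finitely many $L$-equivalents.
\item[\textup{(iii)}] $\Theta$ is identifiable from $L$ observations if and only if
all its bottlenecks are balanced. If one is not, a different $K$-state model gives
the same law to the entire observed sequence.
\end{enumerate}
\end{theorem}

The criterion holds whenever aliased states never follow one another, and in
particular whenever the emissions are distinct. It also holds for almost all
dynamics.

\begin{corollary}[Two different emissions suffice]\label{cor}
Fix $K$, one of the two sojourn families and a starting convention. There is a
Lebesgue-null set of values of $\rho$, $P$ and the sojourn parameters outside which
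the model is identifiable from $L_K$ observations, for every space $\mathcal X$ and
all emissions $F_1,\ldots,F_K$ that are not all equal.
\end{corollary}

\begin{proof}
Almost everywhere, the off-diagonal entries of $P$ are positive, the $q_k$ are
distinct and $2r_k\notin\mathbb Z$, or the $\lambda_k$ are rationally independent.
Then Assumption~\ref{ass} holds. Almost everywhere, moreover, $P[Y^c,Y]$ has rank at
least two for every $Y$ with $2\le|Y|\le K-2$, and (c) fails for every $Y$ with
$|Y|=K-1\ge2$. There is then no bottleneck.
\end{proof}

The condition on the emissions cannot be weakened, since equal emissions make the
observations i.i.d.\ whatever the dynamics. For the functional emissions of Suherlan
et al.\ (2026), each $F_k$ determines its location, scale matrix, and tail or
contamination parameters. Their spectral lemma then gives the intrinsic dimensions
and principal subspaces.

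\subsection{Parametric emissions and short windows}

When the emissions are distinct and parametric, the information in a window of any
length can be described exactly, for any sojourn family and without irreducibility.
Fix $L\ge2$ and one of the three emission families below. Call a model
\emph{separated} if, for every $k$, $\Pr(S_\ell=k\ne S_{\ell+1})>0$ for some
$\ell<L$, and its emissions are distinct Gaussian laws, distinct multivariate-$t$
laws, or contaminated Gaussians
\[
\varpi_kN(\mu_k,\Sigma_k)+(1-\varpi_k)N(\mu_k,\eta_k\Sigma_k),
\qquad 0<\varpi_k<1<\eta_k,
\]
with $2K$ distinct Gaussian kernels. Let
$\ell_k=\min\{\ell:\Pr(S_\ell=k)>0\}$. The \emph{visible part} of $\varphi_k$ is
\[
\begin{cases}
(E_k,\varphi_k(1),\ldots,\varphi_k(L-2))&\text{under a left-censored start with }\ell_k=1,\\
(\varphi_k(1),\ldots,\varphi_k(L-\ell_k))&\text{otherwise.}
\end{cases}
\]
Two states $h\ne k$ are \emph{interchangeable} if replacing $h$ by $k$ at any one
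position of any latent path of length $L$ multiplies its probability by the same
positive constant.

\begin{proposition}[Exact content of a finite window]\label{prop}
Let $\Theta$ be separated. In the contaminated case, suppose that no two states with
equal means and proportional scale matrices are interchangeable.
\begin{enumerate}
\item[\textup{(i)}] A separated model with the same starting convention and any
number of states gives the same law to $(X_1,\ldots,X_L)$ if and only if, after
relabeling, it has the same $K$, $\rho$, $P$, emission parameters and visible parts.
\item[\textup{(ii)}] Under a left-censored start with all $\rho_k>0$, the visible
parts determine Poisson sojourns if $L\ge2$, NB sojourns if $L\ge3$, and sojourns
supported on $\{1,\ldots,V_{\max}\}$ if $L\ge V_{\max}$.
\end{enumerate}
In any model, a state with $\ell_k\le L-2$ and a Poisson sojourn, or an NB sojourn
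with $r_k\ne1$, is interchangeable with no other state.
\end{proposition}

Proposition~1 of Suherlan et al.\ (2026) is the case of a boundary start, known $K$,
$\ell_k=1$ for all $k$, distinct contaminated means, and visible parts that determine
the sojourn laws. Part~(ii) shows that the horizons they obtain for a boundary start
also suffice under left censoring. For i.i.d.\ contaminated mixtures, Punzo and
McNicholas (2016) exclude components with equal means and proportional covariances.
The last assertion shows that non-geometric sojourns make this exclusion unnecessary.

\subsection{Scope and interpretation of the conditions}

\begin{remark}[Three states]
Let $K=3$ and $F_1=F_2\ne F_3$, under Assumption~\ref{ass} and a left-censored start.
If the process is stationary, so that $\rho_k\propto\pi_kE_k$, then $\{1,2\}$ is a
bottleneck, and the model is identifiable exactly when
$\pi_1p_{12}=\pi_2p_{21}$. If $\rho_1\pi_2E_2\ne\rho_2\pi_1E_1$, it is always
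identifiable.
\end{remark}

\begin{remark}[Conditions on the durations]
Conditions \textup{(B2)} and \textup{(B3)} cannot simply be deleted. An i.i.d.\
mixture is an NB model with $r_k=1$, and its emissions are not identifiable
nonparametrically. Two aliased states that are only visited in series reveal only
$r_h+r_k$ if $q_h=q_k$, and only $\lambda_h+\lambda_k$ in the Poisson case. We do not
claim that every excluded parameter value is unidentifiable.
\end{remark}

\begin{remark}[Length of the window]\label{rem:window}
For $K\ge4$, Theorem~\ref{thm} is false for $L<K(K-2)/4$. Give states $1$ and $2$
their own emissions and all other states a third. Start in state $1$, fix sojourns as
in the proof of Corollary~\ref{cor}, and let $P$ vary over an open set, of dimension
$K(K-2)$, of matrices with positive off-diagonal entries and no bottleneck. The law of
$L$ observations is determined by $4L$ continuous functions of $P$: the probabilities
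that, after leaving $i\in\{1,2\}$, the process spends exactly $v<L$ time points in the
other states and then enters $j\in\{1,2\}$. By invariance of domain, these functions
cannot be jointly injective if $4L<K(K-2)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Poisson and negative-binomial durations can identify latent states that their
emissions do not distinguish. Under Assumption~\ref{ass}, identification fails only
when a bottleneck violates detailed balance, and even then the emissions and sojourn
laws are determined.

The results concern population laws. The window $L_K$ is uniform in the parameters
but far too long for practical use, and we have not closed the gap between it and the
quadratic bound of Remark~\ref{rem:window}. Theorem~\ref{thm} does not cover integer
or half-integer NB sizes, or finitely supported sojourns. These cases, and estimation
rates for aliased states, are natural next questions.

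\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Al Ahmadieh, A. (2023). The fiber of the principal minor map. arXiv:2309.00806.

Alexandrovich, G., Holzmann, H. and Leister, A. (2016). Nonparametric identification
and maximum likelihood estimation for hidden Markov models. \emph{Biometrika} 103,
423--434.

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in
latent structure models with many observed variables. \emph{Ann. Statist.} 37,
3099--3132.

Blackwell, D. and Koopmans, L. (1957). On the identifiability problem for functions
of finite Markov chains. \emph{Ann. Math. Statist.} 28, 1011--1015.

Chatterjee, A., Ghosh, S., Gurjar, R. and Raj, R. (2025). Characterizing and testing
principal minor equivalence of matrices. \emph{Proc. STOC 2025}. arXiv:2410.01961.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non
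parametric hidden Markov models and applications. \emph{Stat. Comput.} 26, 61--71.

Gu\'edon, Y. (2003). Estimating hidden semi-Markov chains from discrete sequences.
\emph{J. Comput. Graph. Statist.} 12, 604--639.

Hartfiel, D. J. and Loewy, R. (1984). On matrices having equal corresponding
principal minors. \emph{Linear Algebra Appl.} 58, 147--167.

Holzmann, H., Munk, A. and Gneiting, T. (2006). Identifiability of finite mixtures of
elliptical distributions. \emph{Scand. J. Statist.} 33, 753--763.

Hoover, J., Kashlak, A. B. and Heo, G. (2026). Hidden semi-Markov models for fully
functional time series. arXiv:2611.26838.

Ito, H., Amari, S. and Kobayashi, K. (1992). Identifiability of hidden Markov
information sources and their minimum degrees of freedom. \emph{IEEE Trans. Inform.
Theory} 38, 324--333.

Langrock, R. and Zucchini, W. (2011). Hidden Markov models with arbitrary state
dwell-time distributions. \emph{Comput. Statist. Data Anal.} 55, 715--724.

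Larget, B. (1998). A canonical representation for aggregated Markov processes.
\emph{J. Appl. Probab.} 35, 313--324.

Loewy, R. (1986). Principal minors and diagonal similarity of matrices. \emph{Linear
Algebra Appl.} 78, 23--64.

Pemmasani, A. (2026). What the occupation law of a finite Markov chain determines:
time reversal and principal minors. arXiv:2611.14587.

Punzo, A. and McNicholas, P. D. (2016). Parsimonious mixtures of multivariate
contaminated normal distributions. \emph{Biom. J.} 58, 1506--1537.

Suherlan, B. C., Porcu, E. and Maruotti, A. (2026). Model-based clustering of
longitudinal functional data with hidden semi-Markov models. arXiv:2611.32693.

Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.}
34, 1265--1269.

Voorhoeve, M. and van der Poorten, A. J. (1975). Wronskian determinants and the zeros
of certain functions. \emph{Indag. Math.} 37, 417--424.

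Weiss, R. and Nadler, B. (2015). Learning parametric-output HMMs with two aliased
states. \emph{Proc. ICML 2015}. arXiv:1502.02158.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite
mixtures. \emph{Ann. Math. Statist.} 39, 209--214.

Yu, S.-Z. (2010). Hidden semi-Markov models. \emph{Artificial Intelligence} 174,
215--243.
\par}

\appendix
\numberwithin{equation}{section}

\section{A generating function for the observed law}\label{app:gf}

In Appendices~\ref{app:gf}--\ref{app:main}, $\Theta$ satisfies Assumption~\ref{ass},
and $\tilde\Theta$ is a model with $\tilde K\le K$ states and the same sojourn family
and starting convention. Tildes mark the quantities attached to $\tilde\Theta$. A
matrix is irreducible if the directed graph of its nonzero entries is strongly
connected. A polynomial is multi-affine if it has degree at most one in each variable.

\subsection{Choice of a test function}

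Let $\tau:\mathcal X\to\mathbb R^{3\times3}$ be bounded and measurable, and put
$U_k=\int\tau\,\mathrm dF_k$. If $\tau$ is close to the constant
$\Lambda=\diag(1,2,3)$, then
\[
U_k=W_k\diag(u_{k1},u_{k2},u_{k3})W_k^{-1},\qquad 0<u_{k1}<u_{k2}<u_{k3},
\]
where $W_k$ has unit diagonal, and $W_k$ and the $u_{kj}$ are analytic functions of
$U_k$. Let $w_{kj}$ be the columns of $W_k$ and $w^*_{kj}$ the rows of $W_k^{-1}$.
Set $R^{hk}=W_h^{-1}W_k$, so that $R^{hk}=I$ when $F_h=F_k$.

\begin{lemma}[Generic test function]\label{lem:tau}
The function $\tau$ can be chosen with the following properties, in which the states
range over both models.
\begin{enumerate}
\item[\textup{(T1)}] If $\sum_{k,j}\gamma_{kj}u_{kj}=0$, with coefficients in the
field generated over $\mathbb Q$ by the sojourn parameters, then
$\sum_k\gamma_{kj}F_k=0$ for each $j$.
\item[\textup{(T2)}] Keep one state for each emission law. Then any three of the
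vectors $w^*_{kj}$ are linearly independent, and so are any three of the $w_{kj}$.
All these vectors have a nonzero first coordinate.
\item[\textup{(T3)}] If $F_h\ne F_k$, then $R=R^{hk}$ and $R'=R^{kh}$ satisfy
$R_{11}R_{22}R'_{12}R'_{21}\ne R_{12}R_{21}R'_{11}R'_{22}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a finite-dimensional space $\mathcal T$ of bounded measurable functions,
containing the constants, whose integrals separate the signed measures in the span of
all the emissions. Let $\tau$ range over a small ball about $\Lambda$ in
$\mathcal T^{3\times3}$. The three properties require countably many analytic
functions of $\tau$ to be nonzero. It suffices to show that none of them vanishes
identically.

For (T1), take $\tau=\Lambda+t\,e_je_j^\top$ with small $t\in\mathcal T$. The sum is
then a constant plus $\int t\,\mathrm d(\sum_k\gamma_{kj}F_k)$, which is nonconstant
unless this measure is zero.

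For (T2), consider three of the rows $w^*_{kj}$. If their indices $j$ are all
different, take $\tau=\Lambda$. Otherwise the indices are $(i,i,i)$ or $(i,i,i'')$
for some ordering $(i,i',i'')$ of $1,2,3$. Take
$\tau=\Lambda+t(e_ie_{i'}^\top+e_{i'}e_{i''}^\top)$, with $t$ small and with
$s_k=\int t\,\mathrm dF_k$ different for different emission laws. In the coordinate
order $(i,i',i'')$,
\[
w^*_{ki}=\Bigl(1,\ \frac{s_k}{i-i'},\ \frac{s_k^2}{(i-i')(i-i'')}\Bigr),
\qquad w^*_{ki''}=(0,0,1),
\]
and independence follows from Vandermonde determinants. Transposing $\tau$ treats the
columns. For the first coordinates, take the constant $\tau=W\Lambda W^{-1}$, with
$W$ near $I$ and no zero entry in $W$ or $W^{-1}$.

For (T3), choose $t\in\mathcal T$ with integrals $0$ under $F_h$ and $1$ under $F_k$.
Let $J$ be a cyclic permutation matrix, $R=I+\varepsilon J$ with small
$\varepsilon>0$, and $\tau=\Lambda+t(R\Lambda R^{-1}-\Lambda)$. Then $R^{hk}=R$,
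$R_{11}R_{22}=1$ and $R_{12}R_{21}=0$, whereas
$R^{-1}=(I-\varepsilon J+\varepsilon^2J^2)/(1+\varepsilon^3)$ has no zero entry.
\end{proof}

Fix such a $\tau$. If $F_h\ne F_k$, then $U_h$ and $U_k$ share no eigenvalue, by
(T1). Moreover, every minor of $R^{hk}$ is nonzero. Indeed, $w^*_{hi}w_{kj}=0$ would
put $w^*_{hi}$ in the span of two rows of $W_k^{-1}$, contrary to (T2), and the
$2\times2$ minors of $R^{hk}$ are nonzero multiples of entries of its inverse
$R^{kh}$.

Define a matrix on the $3K$ \emph{vertices} $v=(k,j)$ by
\[
Q_{(h,i),(k,j)}=p_{hk}R^{hk}_{ij}.
\]
The vertices with second coordinate $j$ form \emph{sheet} $j$. A \emph{cell} consists
of the vertices on one sheet whose states have one given emission. If $p_{hk}>0$ and
$F_h\ne F_k$, the graph of $Q$ has all nine arcs $(h,i)\to(k,j)$, which we call
\emph{external}. If $p_{hk}>0$ and $F_h=F_k$, it has only the three arcs
$(h,j)\to(k,j)$, each inside a cell. By (B1), each sheet is strongly connected and
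external arcs exist, so $Q$ is irreducible.

\subsection{Resolvent representation}

For small $z$, the observed law determines
\[
\phi(z)=\sum_{n\ge1}z^n\,e_1^\top\mathbb E[\tau(X_1)\cdots\tau(X_n)]\,e_1 .
\]
Let $G$ and $V$ be the diagonal matrices with entries $G_{kj}=g_k(zu_{kj})$ and
$V_{kj}=zu_{kj}/(1-zu_{kj})$. Define vectors by $\xi_{kj}=w^*_{kj}e_1$,
$\varrho_{kj}=\rho_ke_1^\top w_{kj}$ and $\varsigma_{kj}=\varrho_{kj}/E_k$, and put
\[
b=(Q-I)V\xi,\qquad
a^\top=\begin{cases}\varrho^\top&\text{(boundary start)},\\
\varsigma^\top V(Q-I)&\text{(left-censored start)}.\end{cases}
\]
Let $c=\varrho^\top V\xi$ in the first case and $c=(\varrho+a)^\top V\xi$ in the
second. For indeterminates $x=(x_v)$, define over the field $\C(z)$
\[
f(x)=c+a^\top(\diag(x)-Q)^{-1}b,\qquad \Delta(x)=\det(\diag(x)-Q).
\]
Both $\Delta$ and $f\Delta$ are multi-affine polynomials.

\begin{lemma}[Representation]\label{lem:rep}
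In each of the two models, $\phi(z)=f(x(z))$ with $x_v(z)=1/G_v$. If \textup{(B1)}
holds, then:
\begin{enumerate}
\item[\textup{(a)}] the linear map $\rho\mapsto a$ is injective on $\mathbb R^K$;
\item[\textup{(b)}] if $p_{kh}>0$ for some $h$ with $F_h\ne F_k$, then $b_{kj}$ has
a pole at $1/u_{kj}$ and none at $1/u_{kj'}$ for $j'\ne j$.
\end{enumerate}
In particular, $a$ and $b$ are then nonzero.
\end{lemma}

\begin{proof}
Given the latent path, the expectation of $\tau(X_1)\cdots\tau(X_n)$ is
$U_{S_1}\cdots U_{S_n}$. In the eigenbases, a complete segment therefore contributes
$G$ and a change of state contributes $Q$. The last segment contributes $(I-G)V$,
because $\sum_{v\ge1}\bar\varphi_k(v)u^v=u(1-g_k(u))/(1-u)$. Under a boundary start,
$\phi=\varrho^\top H$, where
\[
H=(I-G)V\xi+GQH,\qquad\text{that is,}\qquad H=V\xi+(G^{-1}-Q)^{-1}b .
\]
Under a left-censored start, $G_{kj}$ is replaced in the first segment by
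$V_{kj}(1-G_{kj})/E_k$. Hence
\[
\phi=\varrho^\top V\xi+\varsigma^\top V(I-G)(QH-V\xi)
=\varrho^\top V\xi+\varsigma^\top V(Q-I)H,
\]
where the second equality uses the equation for $H$. This proves the representation.

Under a boundary start, (a) follows from (T2). Under a left-censored start,
\begin{equation}\label{eq:a}
a_{kj}=\Bigl(\sum_hp_{hk}\psi_h-\psi_k\Bigr)w_{kj},\qquad
\psi_k=\frac{\rho_k}{E_k}\,e_1^\top zU_k(I-zU_k)^{-1}.
\end{equation}
If $a=0$, irreducibility of $P$ gives $\psi_k=\pi_k\psi$ for one row vector $\psi$.
If also $\rho_k\ne0$, then $\psi_k$ has a pole at $1/u_{k1}$, by (T2). But $\psi_h$
has no pole there when $F_h\ne F_k$, a contradiction. Finally,
\[
b_{kj}=\sum_{h:F_h\ne F_k}p_{kh}
\Bigl(\sum_iR^{kh}_{ji}\xi_{hi}V_{hi}-\xi_{kj}V_{kj}\Bigr),
\]
which gives (b), since $\xi_{kj}\ne0$ and no $u_{hi}$ in the sum is an eigenvalue of
$U_k$.
\end{proof}

The link between irreducible matrices and irreducible determinants in the next lemma
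is known (Al Ahmadieh, 2023). We include a short proof.

\begin{lemma}[Absence of cancellation]\label{lem:res}
Let $Q$ be any irreducible matrix of order at least two over $\C(z)$, let $a,b$ be
nonzero vectors and $c$ a scalar, and define $f$ and $\Delta$ as above. Then $f\ne c$,
and $\Delta$ is irreducible and is the reduced denominator of $f$. Each variable
occurs in some monomial of $\Delta$ and is absent from another.
\end{lemma}

\begin{proof}
Expand $f-c$ as the sum, over walks $v_1,\ldots,v_n$, of
$a_{v_1}Q_{v_1v_2}\cdots Q_{v_{n-1}v_n}b_{v_n}/(x_{v_1}\cdots x_{v_n})$. Take a
shortest walk with a nonzero term. In any such walk, $v_i$ is at distance $i-1$ from
the support of $a$. The walk is thus determined by its set of vertices, and its term
cannot cancel. Hence $f\ne c$.

In particular, every entry of $M=(\diag(x)-Q)^{-1}$ is nonzero. Two nonconstant
factors with product $\Delta$ would involve disjoint sets of variables. For $x_v$ in
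the first and $x_w$ in the second we would have
$0=\partial_w(\partial_v\Delta/\Delta)=-M_{vw}M_{wv}$, which is false. So $\Delta$
is irreducible. It does not divide the nonzero polynomial $(f-c)\Delta$, which has
smaller total degree. Lastly, $\Delta$ contains $\prod_vx_v$ and, being irreducible,
is divisible by no variable.
\end{proof}

\subsection{Reduction to a finite window}

The following is a classical Wronskian argument; see Voorhoeve and van der Poorten
(1975).

\begin{lemma}[Finite determination]\label{lem:window}
If $\tilde\Theta$ is an $L$-equivalent of $\Theta$ with $L\ge L_K$, then
$\tilde\phi=\phi$.
\end{lemma}

\begin{proof}
Put $n=3K$, $N=4^n$, $D=\det(I-GQ)$ and $d=\prod_v(1-zu_v)$. The functions $d^2D$
and $d^2D\phi$ are multi-affine in the $G_v$, and their coefficients are polynomials
in $z$ of degree at most $2n$. Therefore
\[
\Xi=d^2\tilde d^{\,2}D\tilde D(\phi-\tilde\phi)
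\]
is a sum of at most $N$ terms $A_i\Psi_i$, where $A_i$ is a polynomial of degree at
most $6n$ and $\Psi_i$ is a product of some of the functions $G_v/z$ and
$\tilde G_v/z$. Each $\Psi_i$ is analytic and nonzero at $0$.

Let $\Pi=1$ for Poisson sojourns. For NB sojourns, let $\Pi$ be the product of the
factors $1-q_ku_{kj}z$ over the vertices of both models. Then $\Pi$ and
$\Pi\Psi_i'/\Psi_i$ are polynomials of degree at most $2n$. By induction,
$(A_i\Psi_i)^{(l)}=A_{il}\Pi^{-l}\Psi_i$ for polynomials $A_{il}$ of degree at most
$6n+2nl$.

Suppose $\Xi\ne0$, and choose $m\le N$ of the terms that form a basis of the span of
all of them. Their Wronskian is nonzero. It equals $\det(A_{il})$ times a function
that is nonzero at $0$, so it vanishes there to order at most $6nm+nm(m-1)$.
Replacing a suitable basis element by $\Xi$ multiplies the Wronskian by a nonzero
constant, so this order is at least $\operatorname{ord}_0\Xi-(m-1)$. Thus
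\[
\operatorname{ord}_0\Xi\le nN^2+(5n+1)N\le4KN^2=L_K .
\]
But $L$-equivalence gives $\operatorname{ord}_0\Xi\ge L+1$. Hence $\Xi=0$, and
$\tilde\phi=\phi$.
\end{proof}

\section{Identification of the emissions and durations}\label{app:dur}

\begin{lemma}[Separation of the sojourn laws]\label{lem:sep}
If $\tilde\phi=\phi$, then $\tilde K=K$ and, after relabeling, $\tilde F_k=F_k$ and
$\tilde\varphi_k=\varphi_k$ for all $k$. Moreover, $\tilde f=f$ as rational functions
of the indeterminates $x$.
\end{lemma}

\subsection{Negative-binomial sojourns}

\begin{proof}[Proof of Lemma~\ref{lem:sep} under \textup{(B2)}]
For $v=(k,j)$ write $r_v=r_k$, $\beta_v=q_ku_{kj}$ and
$\zeta_v=\exp(2\pi\mathrm ir_v)$. Then $x_v(z)$ is a nonzero constant times
$z^{-1}(1-\beta_vz)^{r_v}$. The $\beta_v$ are distinct by (T1) and (B2), and the
numbers $1,\zeta_v,\zeta_v^2$ are distinct. We work with meromorphic germs at $0$ and
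continue them along loops that wind around exactly one of the points $1/\beta_v$,
$1/\tilde\beta_w$. A turn around $1/\beta_v$ multiplies $x_v(z)$ by $\zeta_v$ and
fixes $\C(z)$ and the other $x_w(z)$. This has the following consequence.
\begin{quote}
$(\ast)$ A polynomial over $\C(z)$ of degree at most two in each variable that
vanishes at $x(z)$ is zero.
\end{quote}
Indeed, by continuation it vanishes on a grid with three values in each coordinate.

\emph{Step 1: branch points.}
Fix $v$ and write $f=(A_0+A_1x_v)/(D_0+D_1x_v)$, with coefficients multi-affine in
the other variables. By Lemma~\ref{lem:res}, $f$ depends on $x_v$, so
$A_0D_1-A_1D_0\ne0$. By $(\ast)$ this remains true at $x(z)$. After $n$ turns around
$1/\beta_v$, the germ $\phi$ therefore becomes $\phi_n=T(\zeta_v^nx_v(z))$, where $T$
is an invertible M\"obius map over the field of germs that does not depend on $n$. In
particular, $\phi_0,\phi_1,\phi_2$ are distinct.

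Since $\tilde\phi=\phi$, some $\tilde\beta_w$ must equal $\beta_v$. By (T1),
$q_kF_k=\tilde q_h\tilde F_h$ for some $h$, and so
$(q_k,F_k)=(\tilde q_h,\tilde F_h)$. These $K$ pairs are distinct. Hence $\tilde K=K$
and, after relabeling, $\tilde F_k=F_k$, $\tilde q_k=q_k$ and
$\tilde\beta_v=\beta_v$ for all $k$ and $v$.

\emph{Step 2: sizes up to sign and integers.}
The second model now gives $\phi_n=\tilde T(\tilde\zeta_v^n\tilde x_v(z))$, and
$\tilde T$ is invertible because $\phi_0\ne\phi_1$. The M\"obius maps
$y\mapsto T(\zeta_vT^{-1}y)$ and $y\mapsto\tilde T(\tilde\zeta_v\tilde T^{-1}y)$ both
send $\phi_n$ to $\phi_{n+1}$. They agree at three points, so they are equal.
Comparing the invariant $\mathrm{trace}^2/\det$ gives
$\zeta_v+\zeta_v^{-1}=\tilde\zeta_v+\tilde\zeta_v^{-1}$. Thus
$\tilde r_v=\epsilon_vr_v+n_v$ with $\epsilon_v=\pm1$ and $n_v\in\mathbb Z$, and
\[
\tilde x_v(z)=\theta_vx_v(z)^{\epsilon_v},\qquad
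\theta_v=\mathrm{const}\cdot z^{\epsilon_v-1}(1-\beta_vz)^{n_v}\in\C(z).
\]

\emph{Step 3: exact sizes.}
Substitute $\theta_vx_v^{\epsilon_v}$ for the variables in $\tilde f\tilde\Delta$ and
$\tilde\Delta$, and multiply both by $\prod_{\epsilon_v=-1}x_v$. This yields
multi-affine polynomials $A'$ and $\Delta'\ne0$, and $(\ast)$ gives $f=A'/\Delta'$.
By Lemma~\ref{lem:res}, $\Delta$ divides $\Delta'$. Since $\Delta$ involves every
variable, $\Delta'$ is a $\C(z)$-multiple of $\Delta$. As $\Delta$ has constant
coefficients, any two nonzero coefficients of $\Delta'$ have a constant ratio.

Each of these coefficients is a constant times a product of distinct factors
$\theta_w$. Take one monomial of $\Delta$ that contains $x_v$ and one that does not.
Exactly one of the two coefficients in $\Delta'$ contains $\theta_v$, and the other
$\theta_w$ have neither a zero nor a pole at $1/\beta_v$. Hence $n_v=0$, and
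$\epsilon_v=1$ because the sizes are positive. So $\tilde r_v=r_v$, $\theta_v=1$ and
$\tilde f=f$.
\end{proof}

\subsection{Poisson sojourns}

\begin{proof}[Proof of Lemma~\ref{lem:sep} under \textup{(B3)}]
Now $G_v$ is a nonzero constant times $ze^{\omega_vz}$, with frequency
$\omega_{kj}=\lambda_ku_{kj}>0$. By (T1) and (B3), the $\omega_v$ are linearly
independent over $\mathbb Q$. Exponentials with different frequencies are linearly
independent over $\C(z)$, so the $G_v$ are algebraically independent over $\C(z)$.

Let $\mathcal R$ be the $\C(z)$-span of the functions $e^{\omega z}$, with $\omega$
in the group generated by the frequencies of both models. This is a Laurent
polynomial ring. It is free over its subring $\mathcal R_0=\C(z)[G_v^{\pm1}]$, with a
basis given by coset representatives. By Lemma~\ref{lem:res}, the reduced denominator
of $\phi$ over $\mathcal R_0$ is
\begin{equation}\label{eq:D}
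D=\det(I-GQ)=\sum_{Z}(-1)^{|Z|}\det Q[Z,Z]\prod_{v\in Z}G_v ,
\end{equation}
where $Z$ ranges over sets of vertices. If $\phi=A'/D'$ with $A',D'\in\mathcal R$,
then expanding $(D\phi)D'=DA'$ in the basis shows that $D$ divides $D'$ in
$\mathcal R$.

\emph{Step 1: number of states.}
For each $k$, condition (B3) makes the restriction of $Q$ to sheet $1$ and the
vertex $(k,2)$ irreducible. The last assertion of Lemma~\ref{lem:res}, applied to
this restriction, gives a set $Z_k$ with $\det Q[Z_k,Z_k]\ne0$ that consists of
$(k,2)$ and vertices of sheet $1$.

Take any $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that vanishes on all
$\tilde\omega_w$. Its maximum minus its minimum over the frequencies of a nonzero
element of $\mathcal R$ is additive under multiplication. Since $D$ divides
$\tilde D=\det(I-\tilde G\tilde Q)$ and has the frequency $0$, the map vanishes on
all frequencies of $D$. So $\sum_{v\in Z_k}\omega_v$ is a rational combination of the
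$\tilde\omega_w$. By (T1) with $j=2$, $\lambda_kF_k$ is a rational combination of the
measures $\tilde\lambda_h\tilde F_h$. Hence $\tilde K=K$, and these measures are also
independent over $\mathbb Q$.

\emph{Step 2: matching the states.}
The $\tilde G_v$ are therefore algebraically independent as well. The polynomial
$\tilde D$ is the product of the corresponding determinants over the strongly
connected components of $\tilde Q$. Each factor is $1$ or irreducible, by
Lemma~\ref{lem:res}. The reduced denominator $D'$ of $\tilde\phi$ over
$\C(z)[\tilde G_v^{\pm1}]$ is thus a product of some of these factors, and has the
form \eqref{eq:D} for a principal submatrix of $\tilde Q$. The divisibility argument
now applies in both directions, so $D/D'$ is a unit $\gamma(z)e^{\omega z}$. In both
$D$ and $D'$ the term of lowest frequency is $1$, whence $D=D'$.

The term of $Z_k$ must then equal the term of a vertex set $\tilde Z_k$ of the second
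model. The two sets have the same total frequency, and $|\tilde Z_k|=|Z_k|$ by
comparing powers of $z$. By (T1) with $j=2$, $\lambda_kF_k$ is a sum of $n_k\ge1$ of
the measures $\tilde\lambda_h\tilde F_h$. Summing the conclusion of (T1) over $j$
gives
\[
\sum_{(h,j)\in Z_k}\lambda_hF_h=\sum_{(h,j)\in\tilde Z_k}\tilde\lambda_h\tilde F_h .
\]
Adding the coordinates of each side in the $\mathbb Q$-basis
$\{\tilde\lambda_h\tilde F_h\}$ yields $\sum_{(h,j)\in Z_k}n_h=|\tilde Z_k|=|Z_k|$.
So $n_k=1$. After relabeling, $\tilde\lambda_k\tilde F_k=\lambda_kF_k$, and total
masses give $\tilde\lambda_k=\lambda_k$ and $\tilde F_k=F_k$. Finally
$\tilde G_v=G_v$, and $\tilde f=f$ by algebraic independence.
\end{proof}

\section{Identification of the semi-Markov dynamics}\label{app:main}

\subsection{Principal minors and cuts}

A \emph{cut} of an irreducible matrix is a partition of its indices into two sets,
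each of size at least two, for which both off-diagonal blocks have rank one. The
associated \emph{cut-transpose} is the operation
\[
\begin{pmatrix}M_1&y_1y_2^\top\\ y_3y_4^\top&M_2\end{pmatrix}
\longmapsto
\begin{pmatrix}M_1&y_1y_3^\top\\ y_2y_4^\top&M_2^\top\end{pmatrix}.
\]
Two matrices are \emph{diagonally similar} if they are conjugate by an invertible
diagonal matrix. They are \emph{diagonally equivalent} if one is diagonally similar
to the other or to its transpose. Refactoring the rank-one blocks changes the
cut-transpose by a diagonal similarity, and exchanging the two sides transposes it.
Diagonally equivalent matrices have the same cuts and diagonally equivalent
cut-transposes.

\begin{lemma}[Chatterjee et al., 2025, Theorem 1.1]\label{lem:cggr}
Two irreducible $n\times n$ matrices over any field have equal corresponding
principal minors if and only if a sequence of fewer than $2n$ cut-transposes takes the
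first to a matrix diagonally equivalent to the second.
\end{lemma}

We apply this over $\C(z)$ to the irreducible bordered matrix
\[
B=\begin{pmatrix}0&a^\top\\ b&Q\end{pmatrix},
\]
whose additional index is denoted by $0$. The next two lemmas locate its cuts.

\begin{lemma}[Rank-one partitions of $Q$]\label{lem:cell}
Partition the vertices into nonempty sets $Z,Z'$ such that $Q[Z,Z']$ and $Q[Z',Z]$
have rank one. Then $Z$ or $Z'$ is contained in a cell.
\end{lemma}

\begin{proof}
Call an arc \emph{crossing} if it joins the two sides, and call a vertex of $Z$ a
\emph{tail} if it has an arc into $Z'$. We may exchange $Z$ and $Z'$. We may also
transpose $Q$, because (T2) is symmetric in rows and columns and the argument does not
use the row sums of $P$. We show that, after these changes,
\begin{quote}
$(\dagger)$ all tails lie in one cell, and every state has at least two of its three
vertices in $Z'$.
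\end{quote}
This suffices. From any vertex of $Z$, follow a path to $Z'$ until the first arc that
is external or crossing. The origin of that arc lies in $Z$ and in the starting cell.
It is a tail, because the origin of an external arc has arcs to all three vertices of
the target state. So $Z$ lies in the cell of the tails.

\emph{Case 1: no external arc is crossing.}
If $v\to w$ and $v'\to w'$ go from $Z$ to $Z'$, the rank condition makes $v\to w'$ an
arc. Hence all arcs from $Z$ to $Z'$ lie in one cell, and likewise all arcs from $Z'$
to $Z$. Two sheets contain no arc from $Z$ to $Z'$. Being strongly connected, each
lies on one side, and since external arcs join them, they lie on the same side. Naming
that side $Z'$ gives $(\dagger)$.

\emph{Case 2: some external arc is crossing.}
The \emph{majority side} of a state is the side that contains at least two of its
vertices. States joined by an external arc have the same majority side, since
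otherwise an off-diagonal block would contain a nonzero $2\times2$ minor. We may
therefore suppose that an external arc goes from $(h,i)\in Z$ to a state $k$, and that
$h$ and $k$ have majority side $Z'$. Let $(k,j),(k,j')\in Z'$ with $j\ne j'$, and let
$j''$ be the remaining index.

The row of any tail $(h',i')$ in $Q[Z,Z']$ is a nonzero multiple of the row of
$(h,i)$. So $(h',i')$ has arcs to both $(k,j)$ and $(k,j')$. These arcs must be
external, and $h'$ has majority side $Z'$. Moreover, for some scalar $\gamma$, the row
$w^*_{h'i'}-\gamma w^*_{hi}$ annihilates $w_{kj}$ and $w_{kj'}$, and so is a multiple
of $w^*_{kj''}$. By (T2), $F_{h'}=F_h$ and $i'=i$. Thus all tails lie in one cell.

Suppose that some state has majority side $Z$. By irreducibility, $p_{h'k'}>0$ for
some $h'$ with majority side $Z$ and $k'$ with majority side $Z'$. On some sheet, the
vertex of $h'$ is in $Z$ and that of $k'$ is in $Z'$. Then $h'$ has a tail, so its
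majority side is $Z'$, a contradiction. This proves $(\dagger)$.
\end{proof}

\begin{lemma}[Cuts and bottlenecks]\label{lem:cut}
In every cut of $B$, the side not containing $0$ is $Y\times\{j\}$ for a bottleneck
$Y$ and a sheet $j$. If $Y$ is balanced, the cut-transpose is diagonally equivalent
to $B$.
\end{lemma}

\begin{proof}
Let the sides be $Z$ and $Z'\cup\{0\}$. Then $|Z|\ge2$ and $Z'\ne\emptyset$, and
Lemma~\ref{lem:cell} applies because $Q$ is irreducible. Suppose that $Z'$ lies in a
cell. By (B1), some state $k$ with a different emission has a transition to a state of
that cell, and all vertices of $k$ lie in $Z$. The rank condition makes
$(b_v)_{v\in Z}$ a $\C(z)$-multiple of a nonzero column of the constant matrix
$Q[Z,Z']$. So $b_{k1}$ and $b_{k2}$ are linearly dependent over $\C$, contrary to
Lemma~\ref{lem:rep}(b).

Hence $Z=Y\times\{j\}$, where $Y$ satisfies condition (a) of
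Section~\ref{sec:bottleneck}. On sheet $j$, the two off-diagonal blocks are
$P[Y^c,Y]$ with rescaled rows and $P[Y,Y^c]$ with rescaled columns, all scale factors
being nonzero. This gives (b). It also shows that all rows of $B[Z'\cup\{0\},Z]$ are
multiples of $\alpha^\top$, and that all columns of $B[Z,Z'\cup\{0\}]$ are multiples of
$\delta$.

In particular, $(a_{kj})_{k\in Y}$ is a multiple of $\alpha^\top$. Under a boundary
start this is (c). Under a left-censored start, put $\sigma=(\rho_k/E_k)_{k\in Y}$. By
\eqref{eq:a}, $(a_{kj})_{k\in Y}$ is a combination of rows of $P[Y^c,Y]$ minus
$\vartheta\,\sigma^\top(I-P_Y)$, where $\vartheta=V_{kj}e_1^\top w_{kj}$ is nonzero
and the same for all $k\in Y$. So $\sigma^\top(I-P_Y)$ is a multiple of
$\alpha^\top$, and $\sigma$ is a multiple of $\nu$. This is again (c).

Now let $Y$ be balanced. Then \eqref{eq:nu} gives
$P_Y^\top=\diag(\nu)P_Y\diag(\nu)^{-1}$ and $\alpha=\diag(\nu)\delta$. The
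cut-transpose is
\[
\begin{pmatrix}M_1&y_1\alpha^\top\\ \delta y_4^\top&P_Y\end{pmatrix}
\longmapsto
\begin{pmatrix}M_1&y_1\delta^\top\\ \alpha y_4^\top&P_Y^\top\end{pmatrix},
\]
which is conjugation by the diagonal matrix with blocks $I$ and $\diag(\nu)$.
\end{proof}

\subsection{Proof of the principal result}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Step 1: emissions and durations.}
Let $\tilde\Theta$ be an $L$-equivalent of $\Theta$. Lemmas~\ref{lem:window}
and~\ref{lem:sep} prove (i) and give $\tilde f=f$ after relabeling. Since all
$L$-equivalents have the same emissions and sojourn parameters, one test function
serves for all of them from now on.

\emph{Step 2: principal minors.}
By Lemma~\ref{lem:res}, $\Delta$ divides $\tilde\Delta$. Both have leading term
$\prod_vx_v$, so they are equal. The coefficient of $\prod_vx_v$ in
$f\Delta=\tilde f\tilde\Delta$ gives $c=\tilde c$. Therefore the polynomial
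\[
\det(\diag(x_0,x)-B)=x_0\Delta-a^\top\adj(\diag(x)-Q)\,b=(x_0+c-f)\Delta
\]
is the same for both models, which means that $B$ and $\tilde B$ have the same
principal minors. The matrix $\tilde Q$ is irreducible, because otherwise
$\tilde\Delta$ would factor, and $\tilde a,\tilde b\ne0$ because
$\tilde f\ne\tilde c$. Hence $\tilde P$ and $\tilde B$ are irreducible. In particular,
every $L$-equivalent satisfies (B1), and Lemma~\ref{lem:cggr} applies.

\emph{Step 3: diagonal similarity and finiteness.}
Suppose that $\tilde B$ is diagonally similar to $B$. Restricting to sheet $1$ and
cancelling $R^{hk}_{11}\ne0$ gives $\tilde p_{hk}=d_h^{-1}p_{hk}d_k$, with nonzero
$d_k\in\C(z)$. Summing over $k$ gives $Pd=d$. By irreducibility all $d_k$ are equal,
so $\tilde P=P$, $\tilde Q=Q$ and $\tilde b=b$. Then
$(a-\tilde a)^\top(\diag(x)-Q)^{-1}b=0$. Lemma~\ref{lem:res} gives $\tilde a=a$, and
Lemma~\ref{lem:rep}(a) gives $\tilde\rho=\rho$.

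The same argument applies to any two $L$-equivalents, labeled as in (i), with
diagonally similar bordered matrices. By Lemma~\ref{lem:cggr}, these matrices fall
into finitely many diagonal similarity classes. This proves (ii).

\emph{Step 4: sufficiency of balance.}
If all bottlenecks are balanced, Lemma~\ref{lem:cut} shows that cut-transposes never
leave the diagonal equivalence class of $B$. So $\tilde B$ is diagonally similar to
$B$ or to $B^\top$. In the second case, choose $p_{kh}>0$ with $F_h\ne F_k$. The
$(h,k)$ block shows that $R^{hk}$ is obtained from $(R^{kh})^\top$ by rescaling rows
and columns. This contradicts (T3). Thus Step~3 applies, and $\tilde\Theta=\Theta$.

\emph{Step 5: necessity of balance.}
Let $Y$ be an unbalanced bottleneck. Write $P[Y^c,Y]=s\alpha^\top$ and
$P[Y,Y^c]=\delta t^\top$, where $t$ is a probability vector. Define $\hat P$ by
keeping $P[Y^c,Y^c]$, $s$ and $t$, and setting
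\[
\hat\alpha_k=\nu_k\delta_k,\qquad \hat p_{hk}=\nu_kp_{kh}/\nu_h,\qquad
\hat\delta_k=\alpha_k/\nu_k,\qquad h,k\in Y .
\]
By \eqref{eq:nu}, $\hat\alpha$ sums to one, $\hat P$ is stochastic with zero
diagonal, and $\nu^\top(I-\hat P_Y)=\hat\alpha^\top$. Also $\hat P\ne P$. For every
path $k_1,\ldots,k_n$ in $Y$,
\[
\alpha_{k_1}p_{k_1k_2}\cdots p_{k_{n-1}k_n}\delta_{k_n}
=\hat\alpha_{k_n}\hat p_{k_nk_{n-1}}\cdots\hat p_{k_2k_1}\hat\delta_{k_1}.
\]
Keep the sojourns and emissions. The total duration of a visit to $Y$ then has the
same generating function $g_Y$ in both models. In both, this duration does not depend
on the preceding state, and the next state is drawn independently from $t$.

It remains to match a visit that begins at time $1$. Under a boundary start,
$(\rho_k)_{k\in Y}=\gamma\alpha$, and we replace this vector by $\gamma\hat\alpha$.
Under a left-censored start, $\rho_k=\gamma\nu_kE_k$ on $Y$, and we keep $\rho$. To
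check this case, let $G_Y=\diag(g_k(z))_{k\in Y}$, and let $\chi_k$ be the generating
function of the time left in $Y$ when a segment in state $k$ ends. Then
$\chi=\delta+P_YG_Y\chi$ and $g_Y=\alpha^\top G_Y\chi$. On the event $S_1\in Y$, the
length of the first visit has generating function
\[
\frac{\gamma z}{1-z}\,\nu^\top(I-G_Y)\chi
=\frac{\gamma z}{1-z}\bigl\{\nu^\top\delta-\nu^\top(I-P_Y)G_Y\chi\bigr\}
=\frac{\gamma z}{1-z}\{1-g_Y(z)\},
\]
and the same computation holds for $\hat P$.

Once $Y$ is merged into a single state, the two latent processes therefore have the
same law. The emissions are constant on $Y$, so the observed laws agree at every
length. The pairs $(F_k,\varphi_k)$ are distinct under Assumption~\ref{ass}, so no
relabeling turns one model into the other. This proves (iii).
\end{proof}

\section{Identification from short windows}

\begin{proof}[Proof of Proposition~\ref{prop}]
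\emph{Step 1: emissions and latent paths.}
Distinct Gaussian densities are linearly independent, and so are distinct
multivariate-$t$ densities (Yakowitz and Spragins, 1968; Holzmann et al., 2006). Their
$L$-fold tensor products are then independent as well. Suherlan et al.\ (2026) use this
fact for the state densities, and we use it for the kernels of both models together.
It shows that equal observed laws give equal laws of the sequence of kernels. Every
kernel of a separated model occurs with positive probability, so the two models have
the same kernels. For Gaussian and $t$ emissions, this identifies the states and the
law of $(S_1,\ldots,S_L)$.

In the contaminated case, suppose that the second model pairs a kernel of $h$ with a
kernel of $k\ne h$. Then $h$ and $k$ have equal means and proportional scale matrices.
In the second model, replacing one of these kernels by the other at one position
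multiplies the probability of a kernel sequence by a positive constant. In the first,
this probability is the probability of the latent path times a product of positive
kernel weights. So $h$ and $k$ are interchangeable, which is excluded. The pairings
therefore agree. The constraint $\eta_k>1$ orders each pair, and the relative
probabilities of its kernels give $\varpi_k$. Summing over kernels gives the law of
the latent path.

\emph{Step 2: dynamics.}
The path law determines $\rho$, the times $\ell_k$, and
$p_{kh}=\Pr(S_{\ell+1}=h\mid S_\ell=k\ne S_{\ell+1})$. On the event $S_{\ell_k}=k$, a
segment begins at $\ell_k$, so the first $L-\ell_k$ masses of its length are
determined. This length has law $\varphi_k$, except under a left-censored start with
$\ell_k=1$. In that case it has law $\varphi^0_k$, and
\[
E_k=1/\varphi_k^0(1),\qquad
\varphi_k(v)=E_k\{\varphi_k^0(v)-\varphi_k^0(v+1)\},\quad v\le L-2 .
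\]
Thus the visible parts are determined.

Conversely, consider a path with positive probability under $\Theta$. Its segments in
state $k$ begin no earlier than $\ell_k$, and all segments but the first begin no
earlier than time $2$. Its probability is therefore a function of $\rho$, $P$ and the
visible parts. These probabilities sum to one, so a model sharing these quantities has
the same path law. This proves (i).

\emph{Step 3: duration families.}
In (ii), a Poisson law has $\lambda_k=E_k-1$. An NB law has $m_k=E_k-1$, and
$\varphi_k(1)=(1+m_k/r_k)^{-r_k}$ is strictly decreasing in $r_k$. For a law supported
on $\{1,\ldots,L\}$, the total mass and the mean determine the two masses missing from
the visible part.

\emph{Step 4: interchangeability.}
The ratio $\varphi_k(v+1)/\varphi_k(v)$ is $\lambda_k/v$ or $q_k(v-1+r_k)/v$, and is
strictly monotone in the stated cases. Hence the hazard
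$\mathsf h(v)=\varphi_k(v)/\bar\varphi_k(v)$ is strictly monotone, because
$1/\mathsf h(v)=\sum_{i\ge0}\varphi_k(v+i)/\varphi_k(v)$. Let $\mathsf p$ denote the
probability of an initial word of states, and choose a word $y$ of length $\ell_k-1$
with $\mathsf p(yk)>0$. If $h$ were interchangeable with $k$, summing over the
remaining positions would give
\[
\frac{\mathsf p(ykkk)}{\mathsf p(ykk)}=\frac{\mathsf p(yhkk)}{\mathsf p(yhk)}
=1-\mathsf h(1).
\]
The left side is $1-\mathsf h(2)$, unless the segment is left-censored, in which case
it is $1-\sum_{v\ge2}\bar\varphi_k(v)\mathsf h(v)/\sum_{v\ge2}\bar\varphi_k(v)$. Both
possibilities contradict strict monotonicity.
\end{proof}

\end{document}
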